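# The Largest Negative Binomial Estimate from Poisson Observations Depends on Whether the Mean Is Rational

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a negative binomial distribution is fitted to Poisson data, the maximum likelihood estimate of the size parameter is either infinite or large, and algorithms search for it below a preset upper bound. We determine how large the finite estimates become as observations accumulate. The answer depends on the arithmetic of the Poisson mean $\lambda$. For almost every $\lambda$, the largest finite estimate among the first $N$ is of order $N^{3/2}$. For rational $\lambda$, it is a smaller, random power of $N$, and we find the limiting distribution of the exponent in closed form. For every $\lambda$, we give an exact series test for whether an upper bound is exceeded infinitely often. For instance, $n^{3/2}\log n$ is exceeded finitely often if $\lambda=1$, but infinitely often if $\lambda=\sqrt2$. We also characterize the means for which the sample variance equals the sample mean infinitely often.

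## 1 Introduction

Counts are commonly modeled by the Poisson distribution or, when overdispersion is suspected, by the negative binomial (NB) distribution. Their probability mass functions are
$$f_\lambda(y)=\frac{\lambda^y}{y!}e^{-\lambda},\qquad f_{\nu,p}(y)=\frac{\Gamma(\nu+y)}{\Gamma(\nu)\,y!}\,p^\nu(1-p)^y,\qquad y=0,1,2,\ldots$$
The former is the limit of the latter as $\nu\to\infty$ with the mean held at $\lambda$.

Given $Y_1,\ldots,Y_n$, let $\bar Y_n$ be the sample mean and $S_n^2=n^{-1}\sum_i(Y_i-\bar Y_n)^2$. Anscombe (1950) conjectured that the maximum likelihood estimate (MLE) $\hat\nu_n$ is finite and unique exactly when $S_n^2>\bar Y_n$. This was proved by Simonsen (1976, 1980) and by Levin and Reeds (1977). For Poisson data, the classical theory of boundary parameters shows that $\hat\nu_n$ is finite about half of the time, and is then of order $n^{1/2}$ (Moran, 1971; Lawless, 1987).

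Yang et al. (2024) studied the MLE along an entire Poisson sequence, under a constraint $\nu\le\nu_{\max}(n)$. They proved that it tends to infinity almost surely whenever $\nu_{\max}(n)$ does. Their Algorithm 2 reports a Poisson distribution if $S_n^2\le\bar Y_n$, and otherwise searches for $\hat\nu_n$ below the bound. The bound therefore changes its output only when
$$\nu_{\max}(n)<\hat\nu_n<\infty. \tag{1}$$
In that case we say that the bound *binds*, and the algorithm advises the user to enlarge it.

This raises a question: how large must the bound be so that it stops binding? In other words, how large is
$$M_N=\max\{\hat\nu_n: n\le N,\ \hat\nu_n<\infty\}\,?$$
(We set $M_N=1$ if the set is empty.) Normal approximation does not settle this, because the largest estimates come from values of $S_n^2-\bar Y_n$ so small that the discreteness of the data matters. We obtain three results.

*(i)* For every $\lambda>0$, an explicit series decides whether (1) occurs infinitely often (Theorem 4.1). For almost every $\lambda$ it is $\sum_n\sqrt n/\nu_{\max}(n)$. For rational $\lambda$ each term is divided by $\log n$.

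*(ii)* For almost every $\lambda$, $M_N$ has exact order $N^{3/2}$ in probability (Theorem 4.2). If $\lambda=r/q$ in lowest terms, then (Theorem 4.3)
$$P(M_N\le N^x)\to\Big(3-\frac3x\Big)^{\gamma},\quad 1\le x\le\frac32,\qquad \gamma=\Big[\exp\Big\{\frac{\gcd(2,r)}{2qr}\Big\}-1\Big]^{-1}. \tag{2}$$

*(iii)* The borderline case $S_n^2=\bar Y_n$ occurs infinitely often if and only if $\lambda$ is rational or extremely well approximated by rationals, in a sense made exact in Theorem 4.4.

The closest precedent we know is Chung and Erdős (1947), who related the smallest values of a centered Bernoulli sum to rational approximations of the success probability. There the probability appears in the statistic itself. Here the statistic does not involve $\lambda$, and the problem is quadratic. It leads to counting rational points near a parabola, for which see Beresnevich et al. (2007) and Huang and Li (2019). We borrow from that literature the use of the geometry of numbers in thin boxes. We need counts on shrinking arcs and counts of pairs, and we prove these directly. The first-entrance argument behind (2) is a standard device for planar random walks (see, e.g., Erdős and Taylor, 1960).

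In Section 2 we reduce the problem to a lattice random walk. In Section 3 we count the relevant lattice points and measure how they cluster. Section 4 contains the main theorems, which we illustrate in Section 5. Section 6 summarizes, and all proofs are in Section S1 of the Supplementary Material.

## 2 Finite MLE for Negative Binomial Distribution

Throughout, $Y_1,Y_2,\ldots$ are iid Poisson$(\lambda)$ with $\lambda>0$. The constants implied by $O(\cdot)$, $\lesssim$ and $\asymp$ may depend on $\lambda$. Fractions $r/q$ are in lowest terms with $q\ge1$.

### 2.1 Likelihood equation

After profiling out $p$, the likelihood equation is $g(\nu)=0$, where
$$g(\nu)=\frac1n\sum_{i=1}^n\sum_{j=0}^{Y_i-1}\frac1{\nu+j}-\log\Big(1+\frac{\bar Y_n}{\nu}\Big).$$
By Simonsen's theorem, if $S_n^2>\bar Y_n$ then $g$ has exactly one zero in $(0,\infty)$, and this zero is $\hat\nu_n$. Otherwise we put $\hat\nu_n=\infty$.

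**Lemma 2.1.** *With probability 1, $\hat\nu_n(S_n^2-\bar Y_n)\to\lambda^2$ along those $n$ for which $S_n^2>\bar Y_n$.*

### 2.2 A lattice random walk

The vector $W_n=\big(n,\ \sum_{i\le n}Y_i,\ \sum_{i\le n}Y_i(Y_i-1)\big)$ is a random walk on $\Lambda=\mathbb Z\times\mathbb Z\times2\mathbb Z$. For $w=(n,t,s)$, we call $n$ the *time* of $w$. For real $\theta$, define
$$\bar y(w)=\frac tn,\qquad B_\theta(w)=t-n\theta,\qquad A_\theta(w)=s-2t\theta+n\theta^2,$$
$$D(w)=ns-t^2=nA_\theta(w)-B_\theta(w)^2. \tag{3}$$
Then $D(W_n)=n^2(S_n^2-\bar Y_n)$. By Lemma 2.1, there is an almost surely finite random variable $\xi\ge1$ such that
$$\frac1\xi\cdot\frac{n^2}{D(W_n)}\le\hat\nu_n\le\xi\cdot\frac{n^2}{D(W_n)}\qquad\text{whenever }D(W_n)>0. \tag{4}$$
Large finite estimates thus correspond to visits to points where $D$ is small and positive. We need three standard properties of the walk.

**Lemma 2.2.** *Let $c_\lambda=1/(\pi\sqrt{2\lambda^3})$. Uniformly over $w\in\Lambda$ with time $m\ge1$:*

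*(a) $mP(W_m=w)=c_\lambda\exp\{-B_\lambda(w)^2/(2\lambda m)-A_\lambda(w)^2/(4\lambda^2m)\}+o(1)$ as $m\to\infty$;*

*(b) $P(W_m=w)\lesssim m^{-1}(1+|B_\lambda(w)|/\sqrt m)^{-4}$.*

*Furthermore, (c) if an event $G$ is determined by $(W_n)_{n\le m}$ and $G'$ by $(W_n)_{n\ge m'}$, then $P(G\cap G')-P(G)P(G')\to0$ uniformly as $m'/m\to\infty$.*

## 3 Nearly Equidispersed Samples

In this section, $N$ is a power of 2 and $R=\sqrt N$. We study visits of the walk to
$$\mathcal E(N,d)=\{w\in\Lambda: N\le n<2N,\ 0<D(w)\le d\}.$$

### 3.1 Expected number of visits

Fractions enter through the integer-valued linear form
$$a_{r/q}(w)=q^2A_{r/q}(w)=nr^2-2tqr+sq^2=n\,(q\bar y(w)-r)^2+\frac{q^2D(w)}n. \tag{5}$$
The last expression shows that $a_{r/q}\ge1$ on $\mathcal E(N,d)$.

A *box with parameters* $(\theta;m,\ell,\delta)$ is any translate of
$$\mathcal K=\{w\in\mathbb R^3:|n|\le m,\ |B_\theta(w)|\le\ell,\ |A_\theta(w)|\le\delta\}.$$
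Its volume is $8m\ell\delta$. We define its *width at $r/q$* as $m(q\theta-r)^2+\ell q|q\theta-r|+\delta q^2$.

**Lemma 3.1.** *Suppose that $m$, $\ell$, $\sqrt{m\delta}$ and the widths at all fractions are at least $c>0$.*

*(a) The box contains $O_c(m\ell\delta)$ points of $\Lambda$.*

*(b) There is an absolute constant $C_0\ge1$ such that, if $c\ge C_0$, the box contains at least $m\ell\delta/27$ points of $\Lambda$.*

**Lemma 3.2.** *Let $0<d\le N$. For $u\ge1$, the set $\mathcal E(N,d)$ has $O(udR)$ points with $|\bar y-\lambda|\le u/R$. For $u\ge0$, the expected number of visits to its points with $|\bar y-\lambda|\ge u/R$ is $O\big((1+u)^{-3}d/R\big)$.*

For a matching lower bound, we keep $\bar y$ away from fractions with small denominators. Put $U=2\sqrt{C_0}$, and call $r/q$ *simple* if $q^2\le R/(9U)$. Distinct simple fractions differ by at least $9U/R$, so at most one lies within $4U/R$ of $\lambda$. If there is one and it exceeds $\lambda$, let $J=[\lambda-2U/R,\lambda-U/R]$. Otherwise let $J=[\lambda+U/R,\lambda+2U/R]$. In both cases, for every $\theta\in J$ and every simple $r/q$,
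$$\frac UR+\frac14\Big|\lambda-\frac rq\Big|\le\Big|\theta-\frac rq\Big|\le\frac{2U}R+\Big|\lambda-\frac rq\Big|. \tag{6}$$
Let $\mathcal E^*(N,d)=\{w\in\mathcal E(N,d):\bar y(w)\in J\}$.

**Lemma 3.3.** *For large $N$ and $N^{3/8}\le d\le R$, the set $\mathcal E^*(N,d)$ has $\asymp dR$ points, and the expected number of visits to it is $\asymp d/R$.*

### 3.2 Clustering of visits

The expected number of visits has the same order for all $\lambda$. The arithmetic of $\lambda$ determines whether the visits come singly or in clusters. Let $\|\cdot\|$ be the distance to the nearest integer and $\log_+=\max\{\log,0\}$. Define
$$H_q(n)=\frac{\sqrt n}{q^2+n\|q\lambda\|^2},\qquad\kappa_\lambda(n)=1+\max_{q\ge1}\frac{\log_+H_q(n)}{q^2}. \tag{7}$$
We always have $1\le\kappa_\lambda(n)\le1+\frac12\log n$. Also $\kappa_\lambda(n')\asymp\kappa_\lambda(n)$ for $n\le n'\le2n$.

**Example 3.1. A rational mean.** If $\lambda=r/q$, then $H_q(n)=\sqrt n/q^2$. Hence $\kappa_\lambda(n)\asymp\log n$ for $n\ge2$. □

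**Example 3.2. A typical mean.** Suppose that for some $C$,
$$\|q\lambda\|\ge e^{-Cq^2}\quad\text{for all }q\ge1. \tag{8}$$
Since $H_q(n)\le1/(2q\|q\lambda\|)$, the function $\kappa_\lambda$ is bounded. Condition (8) holds for every irrational number that is not a Liouville number. In particular, it holds for almost every $\lambda$ and for every algebraic irrational. □

The next two lemmas show that $\kappa_\lambda$ measures the size of a cluster.

**Lemma 3.4.** *For large $N$ and every $w\in\mathcal E^*(N,R)$, the expected number of visits to $\mathcal E^*(N,R)$ by the walk started at $w$ is $O(\kappa_\lambda(N))$.*

**Lemma 3.5.** *There are numbers $e_N\ge0$ with $\sum_ke_{2^k}<\infty$ such that, for large $N$ and all $0<\eta\le N^{1/4}$,*
$$P\big(\text{the walk visits }\mathcal E(N,\eta R)\big)\lesssim\frac{\eta}{\kappa_\lambda(N)}+e_N.$$

## 4 Largest Negative Binomial Estimates for Poisson Sample

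### 4.1 Upper bounds that stop binding

With Lemmas 3.3–3.5, we can answer the question of Section 1 for every Poisson mean.

**Theorem 4.1.** *Let $\lambda>0$, and let $\nu_{\max}(n)$ be nondecreasing with $\inf_n\nu_{\max}(n)/n^{3/2}>0$. Then the probability that $\nu_{\max}(n)<\hat\nu_n<\infty$ for infinitely many $n$ is 0 if*
$$\sum_{n=1}^\infty\frac{\sqrt n}{\kappa_\lambda(n)\,\nu_{\max}(n)}<\infty, \tag{9}$$
*and is 1 otherwise.*

Since $\kappa_\lambda(n)\le1+\frac12\log n$, the series diverges for every constant multiple of $n^{3/2}$. Together with Examples 3.1 and 3.2, this gives the following.

**Corollary 1.** *The following statements hold with probability 1.*

*(i) For every $\lambda$, $\limsup_N M_N/N^{3/2}=\infty$.*

*(ii) Under (8), the bound $n^{3/2}(\log n)^b$ binds finitely often if and only if $b>1$. For $b>1$, it binds finitely often whatever $\lambda$ is.*

*(iii) For rational $\lambda$, the bound $n^{3/2}(\log\log n)^b$ binds finitely often if and only if $b>1$.*

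### 4.2 The largest of the first $N$ estimates

In Corollary 1, rational and typical means differ by about a logarithmic factor. At a given large $N$, they differ by a power of $N$.

**Theorem 4.2.** *For every $\lambda$, $M_N/N^{3/2}$ is bounded in probability. Under (8), so is $N^{3/2}/M_N$.*

**Theorem 4.3.** *If $\lambda=r/q$, then $\log M_N/\log N$ converges in distribution. The limit has distribution function $(3-3/x)^\gamma$ on $[1,3/2]$, with $\gamma$ as in (2).*

The reason is that for rational $\lambda$, the coordinate $A_\lambda$ takes values in a fixed arithmetic progression. A large estimate then requires the planar walk $(B_\lambda(W_n),A_\lambda(W_n))$ to pass near one of the isolated points $(\pm\sqrt{na},a)$, with $a$ in that progression. The constant $\gamma$ is the total Gaussian weight of these points on one side.

### 4.3 Exactly equidispersed samples

We finally consider the borderline case of Simonsen's theorem. Let $r_j/q_j$, $j\ge0$, be the continued fraction convergents of $\lambda$. If $\lambda$ is rational and $r_j/q_j=\lambda$, we put $q_{j+1}=\infty$ and stop.

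**Theorem 4.4.** *The probability that $S_n^2=\bar Y_n$ for infinitely many $n$ is 1 if*
$$\sum_j\frac{\log q_{j+1}}{q_j^2}=\infty, \tag{10}$$
*and is 0 otherwise.*

Condition (10) holds for all rationals, for some Liouville numbers, and for no other numbers. The series resembles Brjuno's series $\sum_jq_j^{-1}\log q_{j+1}$ from small divisor problems.

## 5 Numerical Illustration

Table 1 evaluates the limit in Theorem 4.3 at the four Poisson means used in the simulations of Yang et al. (2024). These are limiting values. They need not be accurate at moderate $N$, since the errors in our proof decay only logarithmically.

**Table 1.** Limiting distribution of $\log M_N/\log N$

| $\lambda$ | $\gamma$ | Median | $\lim P(M_N\le N^{1.25})$ | $\lim P(M_N\le N^{1.4})$ |
|---|---|---|---|---|
| 1 | 1.54 | 1.27 | 0.46 | 0.79 |
| 3 | 5.51 | 1.42 | 0.06 | 0.43 |
| 5 or 10 | 9.51 | 1.45 | 0.01 | 0.23 |
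| any $\lambda$ satisfying (8) | – | 1.50 | 0 | 0 |

Suppose the model is refitted after each of $N$ observations, with $\nu_{\max}=N^{1.4}$. The probability that the bound never binds tends to about $0.79$ if $\lambda=1$. It tends to $0$ for almost every $\lambda$, however close to 1.

## 6 Conclusion

For a single Poisson sample of size $n$, an upper bound of larger order than $n^{1/2}$ rarely binds. Along a growing sample, even $n^{3/2}$ binds infinitely often. Among the bounds covered by Theorem 4.1, those that eventually stop binding for every $\lambda$ are exactly those with $\sum_n\sqrt n/\nu_{\max}(n)<\infty$. Rational means, which are the usual choice in simulation studies, are exceptional and produce smaller extreme estimates than typical means do.

These results concern the size and exact computation of the MLE. Consistency of the fitted distribution requires only $\nu_{\max}(n)\to\infty$, as Yang et al. (2024) showed.

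---

# Supplementary Material

## S1 Proofs

**Proof of Lemma 2.1:** Write $\log(1+\bar Y_n/\nu)=\int_0^{\bar Y_n}(\nu+z)^{-1}dz$, and substitute
$$\frac1{\nu+z}=\frac1\nu-\frac z{\nu^2}+\frac{z^2}{\nu^3}-\frac{z^3}{\nu^3(\nu+z)}$$
in both parts of $g$. With $\Delta_n=S_n^2-\bar Y_n$, this gives
$$\Big|\nu^3g(\nu)+\frac{\nu\Delta_n}2-u_n\Big|\le\frac1\nu\Big(\frac1n\sum_iY_i^4+\bar Y_n^4\Big),\qquad u_n=\frac1n\sum_i\sum_{j<Y_i}j^2-\frac{\bar Y_n^3}3.$$
We have $\sum_{j<y}j^2=y(y-1)(y-2)/3+y(y-1)/2$. So almost surely $u_n\to\lambda^2/2$, $\Delta_n\to0$, and the bracket on the right stays bounded.

Fix $\varepsilon\in(0,1)$. Along the $n$ with $\Delta_n>0$, the value of $\nu^3g(\nu)$ at $\nu=(1\pm\varepsilon)\lambda^2/\Delta_n$ tends to $\mp\varepsilon\lambda^2/2$. The unique zero of $g$ therefore eventually lies between these two points. □

**Proof of Lemma 2.2:** The vector $(Y_1,Y_1(Y_1-1))$ takes the values $(0,0)$, $(1,0)$ and $(2,2)$, whose differences generate $\mathbb Z\times2\mathbb Z$. The variables $B_\lambda(W_1)$ and $A_\lambda(W_1)$ are centered and uncorrelated, with variances $\lambda$ and $2\lambda^2$. Thus (a) is the lattice local limit theorem (Section 22 in Bhattacharya and Ranga Rao, 1976).

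For (b), split $W_m$ into independent parts with $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$ steps. If $W_m=w$, one part has $|B_\lambda|\ge|B_\lambda(w)|/2$. By Markov's inequality for the fourth moment, this has probability $O\big((1+|B_\lambda(w)|/\sqrt m)^{-4}\big)$. The other part must then take a prescribed value, which has probability $O(1/m)$ by (a).

For (c), part (a) and tightness show that the law of $W_n$ is within $o(1)$ in $\ell^1$ of its Gaussian approximation. Suppose $w$ has time $m$ and $|A_\lambda(w)|,|B_\lambda(w)|\le(mm')^{1/4}=o(\sqrt{m'})$. Then the laws of $w+W_{m'-m}$ and $W_{m'}$ are within $o(1)$ in total variation. By Chebyshev's inequality, $W_m$ is such a point with probability tending to 1. The Markov property gives (c). □

**Proof of Lemma 3.1:** Let $\phi(w)=f_0n+f_1t+f_2s$ be a nonzero integer linear form, and let $f(z)=f_0+f_1z+f_2z^2$. Then $\phi=f(\theta)n+f'(\theta)B_\theta+f_2A_\theta$, so
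$$\max_{\mathcal K}\phi=m|f(\theta)|+\ell|f'(\theta)|+\delta|f_2|. \tag{S.1}$$
The discriminant $f'(\theta)^2-4f(\theta)f_2=f_1^2-4f_0f_2$ is an integer. If it is nonzero, then $|f'(\theta)|+2|f(\theta)f_2|^{1/2}\ge1$, and (S.1) is at least $\min\{\ell,\sqrt{m\delta}\}$. If it is zero, then $f$ is a nonzero integer multiple of $1$ or of some $(qz-r)^2$, and (S.1) is at least $m$ or the width at $r/q$. In every case, $\max_{\mathcal K}\phi\ge c$.

We use Khinchine's flatness theorem (Section VII.8 in Barvinok, 2002). It provides an absolute $\omega\ge1$ with the following property. If a convex body $\mathcal K'=-\mathcal K'$ in $\mathbb R^3$ has $\max_{\mathcal K'}\phi\ge\omega$ for all nonzero integer forms $\phi$, then every translate of $\mathcal K'$ meets $\mathbb Z^3$.

For such a body, let $k=\#(2\mathcal K'\cap\mathbb Z^3)$. Every translate of $\mathcal K'$ has at most $k$ integer points, because their differences lie in $2\mathcal K'$. Every translate of $3\mathcal K'$ has at least $k$, because it contains an integer translate of $2\mathcal K'$. Averaging over translates gives $\mathrm{vol}(\mathcal K')\le k\le27\,\mathrm{vol}(\mathcal K')$.

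For (a), take $\mathcal K'=\max\{1,\omega/c\}\mathcal K$. For (b), take $C_0=6\omega$ and $\mathcal K'=\mathcal K/6$. Every translate of $\mathcal K/2$ then has at least $m\ell\delta/27$ integer points. So every translate of $\mathcal K$ has at least that many points of $2\mathbb Z^3\subset\Lambda$. □

**Proof of Lemma 3.2:** We may assume $d\ge1$, since otherwise the set is empty. Fix $\theta$. By (3), the points of $\mathcal E(N,d)$ with $|\bar y-\theta|\le\sqrt d/N$ lie in the centered box $\mathcal K$ with parameters $(\theta;2N,2\sqrt d,5d/N)$.

If there is such a point $w$, then $1\le a_{r/q}(w)\le\max_{\mathcal K}a_{r/q}$ for every fraction. By (S.1), every width is then at least $1/2$. Lemma 3.1(a) shows that there are $O(d^{3/2})$ such points. We need $O(uR/\sqrt d)$ values of $\theta$ to cover $|\bar y-\lambda|\le u/R$, which proves the first claim.

By Lemma 2.2(b), a point with $|\bar y-\lambda|\ge u/R$ is visited with probability $O(N^{-1}(1+u)^{-4})$. Summing over dyadic ranges of $u$ gives the second claim. □

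**Proof of Lemma 3.3:** The upper bounds follow from Lemma 3.2. For $\theta\in J$, consider the box
$$N\le n\le\frac{3N}2,\qquad|B_\theta|\le\frac{\sqrt d}4,\qquad\frac d{4N}\le A_\theta\le\frac d{2N}.$$
Its parameters are $(\theta;N/4,\sqrt d/4,d/(8N))$. Its points satisfy $0<D\le d$ and $|\bar y-\theta|\le\sqrt d/(4N)$.

Call $\theta$ *bad* if the width at some $r/q$ is below $C_0$. In that case $|q\theta-r|<U/R$ and $q^2<8C_0N^{5/8}$. By (6), $r/q$ is not simple, so $|\theta-r/q|\lesssim N^{-3/4}$. Fractions with $q^2<8C_0N^{5/8}$ are $\gtrsim N^{-5/8}$ apart, so $O(N^{1/8})$ of them lie within $U/R$ of $J$. The bad set therefore has measure $O(N^{-5/8})=o(|J|)$.

Hence the middle third of $J$ contains $\gtrsim R/\sqrt d$ points that are not bad and are at least $\sqrt d/N$ apart. Their boxes are disjoint. By Lemma 3.1(b), each contains $\gtrsim d^{3/2}$ points of $\mathcal E^*(N,d)$, which proves the count.

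On $\mathcal E^*(N,d)$ we have $|B_\lambda|\le4UR$ and, by (3), $A_\lambda=O(1)$. So each point is visited with probability $\asymp1/N$, by Lemma 2.2(a). □

**Proof of Lemma 3.4:** Write $H_q=H_q(N)$ and $\kappa=\kappa_\lambda(N)$. We first record a property of $\kappa$. Suppose $H_q,H_{q'}>1$, and let $r,r'$ be integers nearest to $q\lambda,q'\lambda$. By the Cauchy–Schwarz inequality,
$$|qr'-q'r|\le q\|q'\lambda\|+q'\|q\lambda\|\le(H_qH_{q'})^{-1/2}<1.$$
So all $q$ with $H_q>1$ give the same rational number. If $q_0$ is its reduced denominator, each such $q$ is a multiple of $q_0$ and has $H_q\le H_{q_0}$. Consequently,
$$\kappa=1+q_0^{-2}\log H_{q_0}\ \text{ if }\kappa>1,\qquad\sum_qq^{-2}\log_+H_q\le2\kappa. \tag{S.2}$$

Let $n$ be the time of $w$. For powers of two $1\le m\le N$ and $u\ge1$, let $\mathcal N(m,u)$ be the number of $w'=(n',t',s')\in\mathcal E^*(N,R)$ with
$$n<n'\le n+m,\qquad|\bar y(w')-\bar y(w)|\le u\sqrt m/N.$$
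We have $B_\lambda(w'-w)=n'(\bar y(w')-\bar y(w))+(n'-n)(\bar y(w)-\lambda)$, and the last term is at most $2U\sqrt m$ in absolute value. By Lemma 2.2(b), the expected number of later visits is therefore $\lesssim\sum_{m,u}m^{-1}u^{-4}\mathcal N(m,u)$. We claim that
$$\frac{\mathcal N(m,u)}{um}\lesssim\frac1{\sqrt m}+\frac{\sqrt m}R+\sum_{q\ge1}\min\{q^{-2},H_q^{1/2}m^{-1/4}\}. \tag{S.3}$$
Summed over $m$, the first two terms give $O(1)$, and the $q$th minimum gives $O\big(q^{-2}(1+\log q+\log_+H_q)\big)$. So (S.3) and (S.2) imply the lemma.

To prove (S.3), put $\ell=\min\{m,R\}^{1/2}$, and note that
$$m^{3/2}/\ell^2\le\sqrt m+m^{3/2}/R.$$
For a simple fraction, put $\epsilon=|q\lambda-r|+q/R$. By (6), $|q\theta-r|\asymp\epsilon$ for all $\theta\in J$.

*Case (i): every simple fraction has $m\epsilon^2+\ell q\epsilon\ge1$.* For $\theta\in J$, the points counted by $\mathcal N(m,u)$ with $|\bar y-\theta|\le\ell/N$ lie in a box with parameters $(\theta;m,2\ell,5/\ell^2)$. Its widths are $\gtrsim1$ at simple fractions by assumption. They are $\gtrsim1$ at the other fractions because $q^2/\ell^2\ge1/(9U)$. By Lemma 3.1(a), the box has $O(m/\ell)$ points. We need $O(u\sqrt m/\ell)$ values of $\theta$, so $\mathcal N(m,u)\lesssim um^{3/2}/\ell^2$, as required.

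*Case (ii): some simple fraction has $m\epsilon^2+\ell q\epsilon<1$.* To each counted point attach the integers $a=a_{r/q}(w')$ and $j=qt'-rn'$. By (5) and $q\le R\epsilon$,
$$0<n'a-j^2\le q^2R,\qquad|j|\asymp N\epsilon,\qquad a\asymp N\epsilon^2.$$
Put $X_1=\sqrt m\,q\epsilon$, $X_2=m\epsilon/q$ and $H=1/(R\epsilon^2)\le H_q$. We count the points in three steps.

1. By (5), $|a-a_{r/q}(w)|\lesssim m\epsilon^2+uX_1+q^2/R$. So $a$ takes $O(u(1+X_1))$ values.

2. Given $a$, the number $j^2$ lies in an interval of length $ma+q^2R$. So $|j|$ lies in an interval of length $O(m\epsilon+q)$. Since $rj\equiv-a\pmod q$, the integer $j$ takes $O(1+X_2)$ values.

3. Two points with the same $a$ and $j$ differ by an integer vector of the form $(k,kr/q,kr^2/q^2)$, which forces $q^2\mid k$. Also, $n'$ lies in an interval of length $\min\{m,q^2R/a\}$. So there are $O(1+\min\{m/q^2,H\})$ such points.

We have $X_1\le\sqrt m/\ell$ and $X_2\le\sqrt m$, so $(1+X_1)(1+X_2)\le4m^{3/2}/\ell^2$. Moreover,
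$$X_1H\le\sqrt m,\qquad X_1X_2H=\frac{m^{3/2}}R,\qquad X_2H=\frac m{qR\epsilon}.$$
Multiplying the three counts gives
$$\frac{\mathcal N(m,u)}{um}\lesssim\frac1{\sqrt m}+\frac{\sqrt m}R+\frac1{qR\epsilon}+\min\Big\{\frac1{q^2},\frac Hm\Big\}.$$
Since $R\epsilon\ge q$, $R\epsilon=\sqrt{R/H}$ and $R\ge\sqrt m$, each of the last two terms is at most $\min\{q^{-2},H^{1/2}m^{-1/4}\}$. This proves (S.3). □

**Proof of Lemma 3.5:** By Lemma 3.2, the probability is always $O(\eta)$. Let $\kappa_0\ge2$ be a large constant. If $\kappa=\kappa_\lambda(N)\le\kappa_0$, we take $e_N=0$ and are done.

Otherwise, (S.2) gives a fraction $r/q$ with $|q\lambda-r|=\|q\lambda\|$ and $\kappa=1+q^{-2}\log H$, where $H=H_q(N)\ge e^{(\kappa_0-1)q^2}$. We take $e_N=H^{-1/2}$.

To see that these numbers are summable, note that $e_N\le qN^{-1/4}+N^{1/4}\|q\lambda\|$. Each of these two terms is at most $e_N\le e^{-q^2/2}$. For fixed $q$, each is geometric in $k$ when $N=2^k$. So the values of $k$ associated with $q$ contribute $O(e^{-q^2/2})$ to $\sum_ke_{2^k}$, and the sum is finite.

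It remains to treat $\eta>H^{-1/2}$. By Lemma 3.2, points with $|\bar y-\lambda|\ge H^{1/8}/R$ are visited with probability $O(\eta H^{-3/8})=O(\eta/\kappa)$. Let $\mathcal F$ be the rest of $\mathcal E(N,\eta R)$. For $w\in\mathcal F$, (5) gives
$$1\le a_{r/q}(w)\lesssim N\|q\lambda\|^2+q^2H^{1/4}\le RH^{-3/4}.$$
Let $v=2(q^2,qr,r^2)\in\Lambda$ and $1\le i\le H^{1/4}$. The time of $iv$ is $2iq^2\le2R$, and
$$D(w+iv)=D(w)+2i\,a_{r/q}(w)\in(0,C\eta R]$$
for a constant $C$. So $w+iv$ belongs to $\mathcal F'=\mathcal E(N,C\eta R)\cup\mathcal E(2N,C\eta R)$.

We have $A_\lambda(iv)=2i\|q\lambda\|^2\le2$ and $B_\lambda(iv)^2=2iq^2A_\lambda(iv)$. By Lemma 2.2(a), $P(W_{2iq^2}=iv)\gtrsim1/(iq^2)$ once $i$ exceeds a constant $i_0$. Choose $\kappa_0$ so large that $H^{1/8}\ge2i_0$. Summing over $i$, the walk started at any $w\in\mathcal F$ makes $\gtrsim q^{-2}\log H\ge\kappa/2$ visits to $\mathcal F'$ in expectation. By the strong Markov property and Lemma 3.2,
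$$\kappa\,P(\text{the walk visits }\mathcal F)\lesssim E(\text{number of visits to }\mathcal F')\lesssim\eta.\qquad\square$$

**Proof of Theorem 4.1:** Let $N_k=2^k$, $\kappa_k=\kappa_\lambda(N_k)$ and $\eta_k=N_k^{3/2}/\nu_{\max}(N_k)$. The $\eta_k$ are bounded. Since $\nu_{\max}$ is nondecreasing, (9) is equivalent to $\sum_k\eta_k/\kappa_k<\infty$.

*Case (i): the series converges.* By Lemma 3.5 and the Borel–Cantelli lemma, almost surely, for every integer $C$, only finitely many of the sets $\mathcal E(N_k,C\eta_k\sqrt{N_k})$ are visited. If the bound binds at some $n\in[N_k,2N_k)$, then (4) gives $0<D(W_n)\le4\xi\eta_k\sqrt{N_k}$. So it binds finitely often.

*Case (ii): the series diverges.* Choose $0<\eta_k'\le1$ with $\eta_k'=o(\eta_{k+1})$ and $\sum_k\eta_k'/\kappa_k=\infty$. We may discard the small $k$, the $k$ with $\eta_k'<N_k^{-1/8}$, and all $k$ of a suitable parity, while keeping the series divergent.

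For the remaining $k$, let $Z_k$ be the number of visits to $\mathcal E^*(N_k,\eta_k'\sqrt{N_k})$. By Lemmas 3.3 and 3.4,
$$EZ_k\asymp\eta_k',\qquad EZ_k^2\lesssim\kappa_k\eta_k'. \tag{S.4}$$
For $l\ge k+2$, the $l$th set has $O(\eta_l'N_l)$ points, each at least $N_l/2$ steps later than any point of the $k$th set. Lemma 2.2(b) then gives $E(Z_kZ_l)\lesssim\eta_k'\eta_l'$.

Thus $V_K=\sum_{k\le K}Z_k/\kappa_k$ satisfies $EV_K\to\infty$ and $EV_K^2\lesssim EV_K+(EV_K)^2$. By the Paley–Zygmund inequality, $P(V_K\ge EV_K/2)$ stays bounded away from zero. So, with positive probability, $Z_k>0$ for infinitely many $k$.

By (4), for all large $k$ such a visit occurs at a time $n<N_{k+1}$ with
$$\infty>\hat\nu_n\ge\frac{N_k^{3/2}}{\xi\eta_k'}>\nu_{\max}(N_{k+1})\ge\nu_{\max}(n).$$
The event that the bound binds infinitely often is invariant under finite permutations of the $Y_i$. By the Hewitt–Savage zero–one law, its probability is 1. □

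**Proof of Theorem 4.2:** Define $M_N'$ as $M_N$, with $n^2/D(W_n)$ in place of each finite $\hat\nu_n$. By (4), $\xi^{-1}\le M_N/M_N'\le\xi$, so it suffices to treat $M_N'$.

If $M_N'>z\ge4N$, the walk visits $\mathcal E(N_k,4N_k^2/z)$ for some $N_k=2^k\le N$. Summing the bounds of Lemma 3.2, we get
$$P(M_N'>z)\lesssim N^{3/2}/z\qquad(z\ge4N). \tag{S.5}$$
This proves the first claim.

Now assume (8). By (S.4) with $\eta_k'=1$ and the Cauchy–Schwarz inequality, $\mathcal E^*(N_k,\sqrt{N_k})$ is visited with probability at least some $c>0$ for all large $k$. Such a visit gives $n^2/D(W_n)\ge N_k^{3/2}$.

Let $\varepsilon_N\to0$ with $\varepsilon_NN\to\infty$, and fix $j$. Choose $j$ powers of two in $[\varepsilon_NN,N/2]$ whose successive ratios tend to infinity. By Lemma 2.2(c),
$$\limsup_NP\big(M_N'<(\varepsilon_NN)^{3/2}\big)\le(1-c)^j.$$
Since $j$ is arbitrary and $\varepsilon_N$ may tend to zero arbitrarily slowly, the second claim follows. □

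**Proof of Theorem 4.3:** It again suffices to treat $M_N'$. Fix $x\in(1,3/2)$, put $L=\log N$, and let
$$\mathcal F=\{w\in\Lambda:1\le n\le2N,\ 0<D(w)<n^2N^{-x}\}.$$
Then $M_N'>N^x$ exactly when the walk visits $\mathcal F$ by time $N$. For fixed $2x/3<\beta<\beta'\le1$, let $G(\beta,\beta')$ be the event of a visit during $[N^\beta,N^{\beta'}]$. Steps 1–4 estimate its probability, and concern times $N^\beta\le n\le2N$.

*Step 1: strands.* By (5), $A_\lambda(\Lambda)=h\mathbb Z$, where
$$h=\gcd(r^2,2qr,2q^2)/q^2=\gcd(2,r)/q^2.$$
Below, $a$ ranges over the positive multiples of $h$. Note that $\sum_ae^{-a/(2\lambda)}=\gamma$. Let $\gamma_K$ be the part of this sum with $a\le K$.

By (3), every point of $\mathcal F$ has $A_\lambda=a$ for some such $a$. If $a>L^2$, then $B_\lambda^2\ge nL^2/2$. By Kolmogorov's maximal inequality on $O(L)$ dyadic time intervals, such points are visited with probability $O(1/L)$.

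The other points form *strands*, indexed by $a\le L^2$ and a sign:
$$A_\lambda=a,\qquad\sqrt{na}-\rho_a(n)<\pm B_\lambda<\sqrt{na}.$$
Here, uniformly in $a$ and $n$,
$$\rho_a(n)=\sqrt{na}-\sqrt{na-n^2N^{-x}}=(1+o(1))\frac{n^{3/2}N^{-x}}{2\sqrt a}\to\infty.$$
We give each point of a strand the *weight* $1/\rho_a(n)$.

Each set $\Lambda\cap\{A_\lambda=a\}$ is a translate of the planar lattice $\Lambda\cap\{A_\lambda=0\}$. That lattice contains $2(q^2,qr,r^2)$ and $(0,q,2r)$, whose $(n,B_\lambda)$-coordinates are $(2q^2,0)$ and $(0,q)$. So all half-open $2q^2\times q$ rectangles in these planes contain the same positive number of points.

During $2q^2$ steps, the edges of a strand move by $o(1)$. Hence there is a constant $\varrho>0$ such that each strand has total weight $(1+o(1))2q^2\varrho$ over any $2q^2$ consecutive times. In particular, its weight at a single time is $O(1)$. Put $c_*=2c_\lambda\varrho$.

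*Step 2: expected weight.* Let $Z$ be the total weight of the points visited on all strands during $[N^\beta,2N^{\beta'}]$. For fixed $K\ge h$, let $Z^{(K)}$ be the weight visited on strands with $a\le K$ during $[N^\beta,N^{\beta'}]$.

On a strand with fixed $a$, Lemma 2.2(a) gives $nP(W_n=w)\to c_\lambda e^{-a/(2\lambda)}$ uniformly. On all strands, Lemma 2.2(b) gives $nP(W_n=w)\lesssim a^{-2}$. Summing over times and signs, and then over $a$ by dominated convergence,
$$EZ\sim c_*\gamma(\beta'-\beta)L,\qquad EZ^{(K)}\sim c_*\gamma_K(\beta'-\beta)L. \tag{S.6}$$

*Step 3: weight collected after a visit.* Start the walk on a strand at a time $n\le N^{\beta'}$, and put $\rho=\rho_a(n)$. For $L\rho^2\le m\le n/L^3$, the increment to any point of the same strand at time $n+m$ has
$$A_\lambda=0,\qquad|B_\lambda|\lesssim\rho+m\sqrt{a/n}\lesssim\sqrt{m/L}.$$
Its probability is $(1+o(1))c_\lambda/m$. So the expected weight collected on this strand at these times is
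$$(1+o(1))\,c_\lambda\varrho\log\frac n{L^4\rho^2}=c_*\log\frac{N^x}n+o(L). \tag{S.7}$$

When $a\le K$, we also bound all the other expected contributions to $Z^{(K)}$, using Lemma 2.2(b). The starting point itself has weight $o(1)$.

- On the same strand with $1\le m\le\rho^2$: the points at time $n+m$ have $B_\lambda$-values at least 1 apart, so their total probability is $O(m^{-1/2})$. Each has weight $O(1/\rho)$, and the contribution is $O(1)$.
- On the same strand with $\rho^2<m<L\rho^2$: each $m$ contributes $O(1/m)$, for a total of $O(\log L)$.
- On other strands with $m\le n/L^3$: the increment has $|B_\lambda|\gtrsim_K\sqrt n$. Each $m$ contributes $O_K(m/n^2)$, for a total of $o(1)$.
- On all strands with $n/L^3<m\le N^{\beta'}$: each $m$ contributes $O_K(1/m)$, for a total of $O_K((\beta'-\beta)L+\log L)$.

*Step 4: probability of a visit.* We apply the strong Markov property at the first visit during $[N^\beta,N^{\beta'}]$, using all strands for $Z$ and those with $a\le K$ for $Z^{(K)}$. Writing $G=G(\beta,\beta')$, we obtain from Step 3
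$$EZ\ge(P(G)-o(1))\,c_*L\,(x-\beta'-o(1)),$$
$$EZ^{(K)}\le P(G)\,c_*L\,\big(x-\beta+C_K(\beta'-\beta)+o(1)\big),$$
where $C_K$ does not depend on $\beta$ or $\beta'$. By (S.6),
$$\frac{\gamma_K(\beta'-\beta)}{x-\beta+C_K(\beta'-\beta)}\le\liminf_NP(G)\le\limsup_NP(G)\le\frac{\gamma(\beta'-\beta)}{x-\beta'}. \tag{S.8}$$
Since $K$ is arbitrary, every limit point of $P(G)$ equals $(1+o(1))\gamma(\beta'-\beta)/(x-\beta)$ as $\beta'-\beta\to0$, uniformly in $\beta$.

*Step 5: combining the time intervals.* Let $\varepsilon>0$ be small. By (S.5), a visit before time $N^{2x/3-\varepsilon}$ has probability $o(1)$. The set $\mathcal F$ grows when $x$ decreases. So (S.8), with $x-3\varepsilon$ in place of $x$, shows that a visit during $[N^{2x/3-\varepsilon},N^{2x/3+\varepsilon}]$ has probability $O_x(\varepsilon)+o(1)$.

Divide $[2x/3+\varepsilon,1]$ into equal intervals of length at most $\varepsilon$, and remove the initial fraction $\varepsilon$ of each. By (S.8), a visit during the removed parts has probability $O_x(\varepsilon)+o(1)$. By Lemma 2.2(c), the events $G$ for the remaining intervals are asymptotically independent. Letting $N\to\infty$ and then $\varepsilon\to0$, we conclude that
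$$P(M_N'\le N^x)\to\exp\Big\{-\gamma\int_{2x/3}^1\frac{d\beta}{x-\beta}\Big\}=\Big(3-\frac3x\Big)^\gamma.$$
This limit tends to 0 as $x\downarrow1$ and to 1 as $x\uparrow3/2$, which gives the convergence in distribution. □

**Proof of Theorem 4.4:** A point of $\Lambda$ with positive time and $D=0$ has the form $i(q^2,qr,r^2)$, for a fraction $r/q$ and an integer $i\ge1$.

*Case (i): the series in (10) converges.* Then $\lambda$ is irrational. By Lemma 2.2(b), the expected number of $n$ with $S_n^2=\bar Y_n$ is at most a constant times
$$\sum_{r/q}\frac1{q^2}\sum_{i\ge1}\frac1i\big(1+\sqrt i\,|q\lambda-r|\big)^{-4}.$$
With $z=|q\lambda-r|$, the inner sum is $O(\log(2/z))$ if $z\le1$, and $O(z^{-4})$ otherwise. For each $q$, at most two values of $r$ have $z\le1$.

By Legendre's theorem, $z\ge1/(2q)$ unless $r/q$ is a convergent. For the $j$th convergent, $z\ge1/(2q_{j+1})$. The expectation is therefore
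$$\lesssim\sum_qq^{-2}\log(4q)+\sum_jq_j^{-2}\log(4q_{j+1})<\infty.$$

*Case (ii): the series diverges.* Let the $j$th *group* consist of the positive multiples of $2q_j^2$ that are at most $q_{j+1}^2$. List the members of all groups as $n_1<n_2<\cdots$, and put $n_0=0$. Then
$$\sum_i\frac1{n_i}\ge\sum_j\frac1{2q_j^2}\log\frac{q_{j+1}^2}{2q_j^2}=\infty.$$
If $n_i$ is in the $j$th group, then $q_j^2\le n_i-n_{i-1}\le2q_j^2$. So each gap is at least half of any earlier gap, and $n_{i+k}-n_i\ge n_k/2$ for all $i,k$.

For $n_i$ in the $j$th group, let $w_i=n_i(1,r_j/q_j,r_j^2/q_j^2)\in\Lambda$, so that $D(w_i)=0$. Since $|\lambda-r_j/q_j|\le1/q_{j+1}\le n_i^{-1/2}$, we have $|B_\lambda(w_i)|\le\sqrt{n_i}$ and $0\le A_\lambda(w_i)\le1$. By Lemma 2.2, the events $G_i=\{W_{n_i}=w_i\}$ satisfy
$$P(G_i)\asymp\frac1{n_i}\ \text{ for large }i,\qquad P(G_i\cap G_{i+k})\lesssim\frac1{n_in_k}.$$
Thus $V_K=\sum_{i\le K}\mathbf 1_{G_i}$ has $EV_K\to\infty$ and $EV_K^2\lesssim(EV_K)^2$ for large $K$. As in the proof of Theorem 4.1, the Paley–Zygmund inequality and the Hewitt–Savage law show that $S_n^2=\bar Y_n$ infinitely often with probability 1. □
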